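\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A short proof of the uniform central limit theorem\\
for quasi-Bayesian deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Credible bands in quasi-Bayesian deconvolution rest on a theorem of Favaro and
Fortini: almost surely, the rescaled posterior law of the signal density under
Newton's algorithm converges to that of a Gaussian process, in the topology of
uniform convergence on compact sets. We give a short, self-contained proof. The
mixture kernel is bounded in a Hilbert space built from its own envelope, and in
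that space the covariance of an update is a Lipschitz function of the mixing
distribution. One Taylor expansion then gives both the local and the uniform
theorem. No martingale central limit theorem, strong law for quadratic variations
or tightness criterion is needed. The proof uses fewer assumptions, yields
convergence in the supremum norm on the whole line, and provides an explicit error
bound for smooth functionals that holds for every data set.
\end{abstract}

\section{Introduction}

\subsection{Background and motivations}

In density deconvolution one wants the density of a signal $X_n$ that is seen only
through $Y_n=X_n+Z_n$, where the noise $Z_n$ has a known density. \citet{FF} model
the signal density as a mixture
\[
f_G^{(X)}(x)=\int_\Theta k(x\mid\theta)\,G(\dd\theta),
\]
and learn $G$ by Newton's algorithm \citep{SM,NQZ}. When the algorithm is read as a
predictive rule, its iterates $G_n$ have a random limit $G_\infty$, and the law of
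$f^{(X)}_{G_\infty}$ given $Y_{1:n}$ serves as a posterior distribution.

This posterior has no explicit form. The main theorem of
\citet[Theorem~3.3]{FF} says that it is asymptotically Gaussian in $C(\R)$, and
their Theorem~3.2 is the version at a single point. Their proof, the only one we
know, has several stages. They show that the one-step conditional variances
converge, and pass to the tail quadratic variation by a strong law of \citet{CDM}.
They then apply the almost-sure conditional martingale central limit theorem of
\citet{Cri}, and repeat these steps for linear combinations of point values.
Finally, they reach $C(\R)$ through the Kolmogorov--Chentsov tightness criterion.

\subsection{Preview of our contributions}

We derive both theorems from one inequality, proved from first principles. Three
observations make this possible.

First, if $w(x)=\sup_\theta k(x\mid\theta)$, then the Hilbert norm
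\[
\|u\|^2=\int_\R\Bigl(\frac{u^2}{w}+w\,(u')^2\Bigr)\dd x
\]
dominates the supremum norm and is bounded on the functions $k(\cdot\mid\theta)$.
In a Hilbert space, weak convergence can be checked on smooth test functions. This
removes both finite-dimensional distributions and tightness from the argument.

Second, an algebraic identity shows that the covariance of an update is Lipschitz
in $G$. After time $n$ the iterates move by an amount of order
$(\sum_{j>n}\alpha_j^2)^{1/2}$, where $(\alpha_j)$ is the learning rate. All later
updates therefore have nearly the same covariance, and can be replaced one at a
time by copies of a single Gaussian vector. Quadratic variations never appear.

Third, the resulting inequality holds for every data set and every comparison
measure $G$, with no exceptional set. To get almost-sure conditional convergence to
a random limit, it is enough to substitute $G=G_\infty(\omega)$.

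\subsection{Related work}

The replacement method is due to \citet{Lin}, and its use for martingales to
\citet{Lev}. See \citet{GL} for Hilbert spaces, \citet{BHR} for martingales in
Banach spaces, and \citet{BK} for a conditional version. The facts in
Appendix~\ref{app:prelim} are classical, and our embedding is a weighted form of
Agmon's inequality.

The predictive reading of Newton's algorithm, its martingale property, and Gaussian
limits for the masses of finitely many sets come from \citet{FP}. Martingales with
values in Sobolev spaces are used for other predictive rules by \citet{FYa}, who
also obtain a Gaussian process approximation, and by \citet{LYF}. The device of
restarting a recursion from deterministic values and applying the result path by
path appears in \citet[Theorems~2 and~3]{FYb}, for parametric models and in
combination with a central limit theorem for martingale arrays. What we add is the
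choice of norm and the Lipschitz estimate, which allow the replacement method to
prove the whole theorem. None of the results just cited is used without proof.

\subsection{Organization of the paper}

Section~\ref{sec:model} sets up the learning process, Section~\ref{sec:clt} states
the inequality and the two limit theorems, and Section~\ref{sec:disc} comments on
their scope. All proofs are in Appendix~\ref{app:proofs}.

\section{The quasi-Bayesian model}\label{sec:model}

\subsection{The learning process}

Let $\Theta\subset\R^d$ be a Borel set, and let $k(\cdot\mid\theta)$, for
$\theta\in\Theta$, and $f_Z$ be Lebesgue probability densities on $\R$. We assume
throughout:
\begin{itemize}
\item[H1)] for every $x$, the function $k(x\mid\cdot)$ is strictly positive,
bounded and continuous; the envelope $w(x)=\sup_\theta k(x\mid\theta)$ has a finite
integral $\kappa$; and $f_Z$ is bounded.
\end{itemize}
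Put $\widetilde k_y(\theta)=(f_Z*k(\cdot\mid\theta))(y)$ and $K=f_Z*w$. Then
\begin{equation}\label{eq:env}
0<\widetilde k_y(\theta)\le K(y)<\infty,\qquad
\int\widetilde k_y(\theta)\,\dd y=1,\qquad \int K(y)\,\dd y=\kappa.
\end{equation}
Hilbert spaces are always real and separable. For a probability measure $G$ on
$\Theta$ and a bounded measurable map $g$ from $\Theta$ to a Hilbert space, write
$\|g\|_\infty=\sup_\theta\|g(\theta)\|$ and
\[
G(g)=\int g\,\dd G,\qquad f_G^{(Y)}(y)=G(\widetilde k_y),\qquad
G(\dd\theta\mid y)=\frac{\widetilde k_y(\theta)\,G(\dd\theta)}{f_G^{(Y)}(y)}.
\]

Fix a probability measure $G_0$ and numbers $\alpha_n\in(0,1)$ with
$\sum_n\alpha_n^2<\infty$. With $\mathcal G_n=\sigma(Y_{1:n})$, the law $P$ of the
observations is specified by
\begin{equation}\label{eq:newton}
Y_{n+1}\mid\mathcal G_n\sim f^{(Y)}_{G_n},\qquad
G_{n+1}=(1-\alpha_{n+1})\,G_n+\alpha_{n+1}\,G_n(\cdot\mid Y_{n+1}).
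\end{equation}
This is the process of \citet{FF}, who write $\widetilde G_n$, $\widetilde G$ and
$\widetilde\alpha_n$ for our $G_n$, $G_\infty$ and $\alpha_n$. The latent variables
$X_n$ and $Z_n$ play no further role.

\subsection{Martingale properties of the learning process}

For every $y_{1:n}\in\R^n$, let $P_n$ be the law obtained by fixing
$Y_{1:n}=y_{1:n}$ and continuing \eqref{eq:newton}, and let $E_n$ be its
expectation. This is a regular version of $P(\cdot\mid\mathcal G_n)$, and it is the
version we use. Under $P_n$ the future is again a process of the form
\eqref{eq:newton}, with the nonrandom initial measure $G_n$ and learning rate
$(\alpha_{n+j})_{j\ge1}$. Set
\[
s_n=\Bigl(\sum_{j>n}\alpha_j^2\Bigr)^{1/2},\qquad
\rho_n=\frac{1}{s_n}\sup_{j>n}\alpha_j .
\]

\begin{lem}\label{lem:mart}
Almost surely, $G_n$ converges weakly to a random probability measure $G_\infty$ on
$\Theta$. For every bounded measurable $g$ with values in a Hilbert space,
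$G_n(g)\to G_\infty(g)$ a.s., and
\begin{equation}\label{eq:move}
E_n\|G_j(g)-G_n(g)\|\le s_n\|g\|_\infty,\qquad j\ge n.
\end{equation}
\end{lem}

For real $g$, the convergence statements are in \citet{FP}.
Appendix~\ref{app:mart} gives the short proof.

\section{Gaussian approximation of the posterior}\label{sec:clt}

\subsection{Preliminaries}

Let $H$ be a Hilbert space and let $h:\Theta\to H$ be bounded and measurable. The
update direction of $G(h)$ is
\[
D_G(y)=G(h\mid y)-G(h).
\]
Let $W_G$ be a centered Gaussian vector in $H$ with the covariance of $D_G(Y)$,
where $Y\sim f_G^{(Y)}$; it is constructed in Appendix~\ref{app:prelim}. We compare
mixing distributions by the pseudometric
\[
\Delta(G,G')=\int\Bigl(\bigl|G(\widetilde k_y)-G'(\widetilde k_y)\bigr|
+4\bigl\|G(h\widetilde k_y)-G'(h\widetilde k_y)\bigr\|\Bigr)\dd y .
\]
Let $\mathcal T$ be the class of bounded $C^3$ functions $\varphi:H\to\R$ whose
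first three Fr\'echet derivatives have norm at most $1$ everywhere. Finally,
$(b_n)$ denotes a positive sequence such that
\begin{equation}\label{eq:b}
b_n\sum_{j\ge n}\alpha_j^2\to1,\qquad b_n\sup_{j\ge n}\alpha_j^2\to0 .
\end{equation}
These conditions give $b_ns_n^2\to1$ and $\rho_n\to0$. If
$\alpha_n=(\alpha+n)^{-\gamma}$ with $\alpha>0$ and $\gamma\in(1/2,1]$, comparison
with an integral shows that \eqref{eq:b} holds with
$b_n=(2\gamma-1)n^{2\gamma-1}$.

\begin{thm}\label{th:main}
Assume H1).
\begin{itemize}
\item[(i)] If $\|h\|_\infty\le1$, then for every $n$, every $y_{1:n}$, every
probability measure $G$ on $\Theta$ and every $\varphi\in\mathcal T$,
\begin{equation}\label{eq:main}
\left|E_n\,\varphi\!\left(\frac{G_\infty(h)-G_n(h)}{s_n}\right)
-E\,\varphi(W_G)\right|
\le\frac12\,\Delta(G_n,G)+\frac52\,\kappa s_n+\frac23\,\rho_n .
\end{equation}
\item[(ii)] Under \eqref{eq:b}, for $P$-almost every $\omega$ the conditional law
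of $b_n^{1/2}(G_\infty(h)-G_n(h))$ given $\mathcal G_n$ converges weakly on $H$ to
the law of $W_{G_\infty(\omega)}$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:main}. The choice $G=G_n$ removes the first term
of \eqref{eq:main}. For $\alpha_n=(\alpha+n)^{-\gamma}$, the plug-in Gaussian
approximation thus has error $O(n^{1/2-\gamma})$ on $\mathcal T$, uniformly in the
data.

\subsection{The local central limit theorem}

Write $f_G^{(X)}(x\mid y)=\int k(x\mid\theta)\,G(\dd\theta\mid y)$, and define the
random covariance function
\[
R(x_1,x_2)=\int
\bigl(f^{(X)}_{G_\infty}(x_1\mid y)-f^{(X)}_{G_\infty}(x_1)\bigr)
\bigl(f^{(X)}_{G_\infty}(x_2\mid y)-f^{(X)}_{G_\infty}(x_2)\bigr)
f^{(Y)}_{G_\infty}(y)\,\dd y .
\]

\begin{thm}\label{th:local}
Assume H1) and \eqref{eq:b}. For every $x\in\R$, $P$-a.s., the conditional law of
$b_n^{1/2}(f^{(X)}_{G_\infty}(x)-f^{(X)}_{G_n}(x))$ given $\mathcal G_n$ converges
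weakly to $\mathcal N(0,R(x,x))$.
\end{thm}

This is Theorem~\ref{th:main}(ii) with $H=\R$ and $h=k(x\mid\cdot)$.

\subsection{The uniform central limit theorem}

We now add the assumption
\begin{itemize}
\item[H2)] each $k(\cdot\mid\theta)$ is continuously differentiable, and
$L=\sup_{x,\theta}|\partial_xk(x\mid\theta)|<\infty$.
\end{itemize}
Let $C_0(\R)$ be the space of continuous functions vanishing at infinity, with the
supremum norm. Let $C(\R)$ carry the topology of uniform convergence on compact
sets.

\begin{thm}\label{th:uniform}
Assume H1), H2) and \eqref{eq:b}. Then, $P$-a.s., the conditional law of
$b_n^{1/2}(f^{(X)}_{G_\infty}-f^{(X)}_{G_n})$ given $\mathcal G_n$ converges weakly
to the law of a centered Gaussian process with covariance function $R$. The
convergence holds in $C(\R)$, and also in $C_0(\R)$ and in $L^1(\R)$.
\end{thm}

The proof is in Appendix~\ref{app:uniform}. Theorems~\ref{th:local}
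and~\ref{th:uniform} contain Theorems~3.2 and~3.3 of \citet{FF}. Indeed, H1)
follows from their A2), A3) and A5), H2) is part of their A6), and \eqref{eq:b}
consists of two of their four conditions on $(b_n)$. We do not use their full
support assumption A1), their identifiability assumption A4), the monotonicity of
$(b_n)$, or the conditions $\sum_n\alpha_n^4b_n^2<\infty$ and
$\sum_n\alpha_n=\infty$.

\section{Discussion}\label{sec:disc}

Convergence in $C_0(\R)$ gives the conditional limit law of
$b_n^{1/2}\sup_{x\in\R}|f^{(X)}_{G_\infty}(x)-f^{(X)}_{G_n}(x)|$. The Gaussian
approximation behind credible bands is therefore valid beyond bounded intervals.

Convolution enters Theorem~\ref{th:main} only through \eqref{eq:env}, so the
noiseless problem is covered by taking $\widetilde k_y=k(y\mid\cdot)$ and $K=w$.
The rate in \eqref{eq:main} concerns smooth functionals; we claim no rate for the
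posterior probability of a band. As in \citet{FF}, the limit theorems describe the
posterior and do not assert frequentist coverage.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminary results}\label{app:prelim}

\subsubsection{Gaussian vectors}

Let $D$ be a bounded centered random vector in $H$. Its covariance operator has
finite trace, so there is an orthonormal basis $(e_i)$ in which the coordinates of
$D$ are uncorrelated. Their variances $\lambda_i$ sum to $E\|D\|^2$. The centered
Gaussian vector with the same covariance is $W=\sum_i\lambda_i^{1/2}\xi_ie_i$, with
independent standard normal $\xi_i$. For every bounded bilinear form $B$, expansion
in this basis gives
\begin{equation}\label{eq:match}
E\,B(W,W)=\sum_i\lambda_iB(e_i,e_i)=E\,B(D,D).
\end{equation}
If $E\|D\|^2\le1$, then $E\|W\|^4=(\sum_i\lambda_i)^2+2\sum_i\lambda_i^2\le3$, and
hence $E\|W\|^3\le\sqrt3<2$ by the Cauchy--Schwarz inequality.

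\subsubsection{Smooth test functions}

\begin{lem}\label{lem:smooth}
If $\nu_n$ and $\nu$ are probability measures on $H$ with
$\nu_n(\varphi)\to\nu(\varphi)$ for all $\varphi\in\mathcal T$, then $\nu_n\to\nu$
weakly.
\end{lem}

\begin{proof}
Write a nonempty open set $O$ as a countable union of open balls with centers $c_i$
and radii $r_i$. Take a smooth $\chi:\R\to[0,1]$ that vanishes exactly on
$(-\infty,0]$ and equals $1$ on $[1,\infty)$, and put
\[
\varphi_m(u)=\chi\Bigl(m\sum_{i\le m}\chi\bigl(r_i^2-\|u-c_i\|^2\bigr)\Bigr).
\]
Each $\varphi_m$ is a multiple of an element of $\mathcal T$, with
$0\le\varphi_m\le 1_O$, and $\varphi_m\to1_O$ pointwise. Thus
$\liminf_n\nu_n(O)\ge\lim_m\nu(\varphi_m)=\nu(O)$, which is the portmanteau
criterion.
\end{proof}

\subsection{Proofs of Section~\ref{sec:model}}\label{app:mart}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
If $Y\sim f_G^{(Y)}$, then $G(g\mid Y)$ has norm at most $\|g\|_\infty$ and mean
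$\int G(g\widetilde k_y)\,\dd y=G(g)$. So $D=G(g\mid Y)-G(g)$ satisfies
\begin{equation}\label{eq:mom}
ED=0,\qquad \|D\|\le2\|g\|_\infty,\qquad E\|D\|^2\le\|g\|_\infty^2 .
\end{equation}
By \eqref{eq:newton}, $(G_j(g))_j$ is therefore a bounded martingale whose $j$th
increment has conditional second moment at most $\alpha_j^2\|g\|_\infty^2$.
Orthogonality of the increments gives \eqref{eq:move}.

Regard the $G_n$ as measures on the one-point compactification $S$ of $\R^d$.
Almost surely, $G_n(g)$ converges for all $g$ in a countable dense subset of
$C(S)$, so $G_n$ has a weak limit $G_\infty$ on $S$. The identity
$G_n(g)=E(G_\infty(g)\mid\mathcal G_n)$ holds for $g\in C(S)$, and extends to
bounded real Borel $g$ by the monotone class theorem. Taking $g=1_\Theta$ gives
$G_\infty(\Theta)=1$ a.s., so the weak convergence holds on $\Theta$. L\'evy's
upward theorem gives $G_n(g)\to G_\infty(g)$ a.s.\ for bounded real $g$.

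For vector-valued $g$, let $g_m$ be its projection on the first $m$ vectors of an
orthonormal basis. The real case, applied to the coordinates of $g_m$ and to
$\|g-g_m\|$, shows that a.s., for all $m$,
\[
\limsup_n\|G_n(g)-G_\infty(g)\|\le2\,G_\infty(\|g-g_m\|).
\]
The right-hand side tends to $0$ as $m\to\infty$, by dominated convergence.
\end{proof}

\subsection{Proofs of Section~\ref{sec:clt}}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{app:main}

By scaling, we may assume $\|h\|_\infty\le1$ in (ii) as well. For a bounded
symmetric bilinear form $B$ on $H$, put
\[
Q_G(B)=\int B\bigl(D_G(y),D_G(y)\bigr)f_G^{(Y)}(y)\,\dd y .
\]
By \eqref{eq:match}, $Q_G(B)=E\,B(W_G,W_G)$.

\begin{lem}\label{lem:lip}
If $\|B\|\le1$, then $|Q_G(B)-Q_{G'}(B)|\le\Delta(G,G')$.
\end{lem}

\begin{proof}
As functions of $y$, let $p=G(\widetilde k_y)$, $q=G(h\widetilde k_y)$ and
$m=q/p=G(h\mid y)$. Let $\mu=G(h)=\int q\,\dd y$. Define $p',q',m',\mu'$ from $G'$
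in the same way. Then $Q_G(B)=\int pB(m,m)\,\dd y-B(\mu,\mu)$, and by symmetry
of $B$,
\begin{align*}
pB(m,m)-p'B(m',m')&=B(q-q',m+m')-(p-p')B(m,m'),\\
B(\mu,\mu)-B(\mu',\mu')&=B(\mu-\mu',\mu+\mu').
\end{align*}
The vectors $m,m',\mu,\mu'$ have norm at most $1$. In absolute value, the first
line is thus at most $2\|q-q'\|+|p-p'|$, and the second at most
$2\int\|q-q'\|\,\dd y$. Integrate the first bound and add the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Fix $n$, $y_{1:n}$ and $G$. Work under $P_n$, enlarged by two copies $W,W'$ of
$W_G$ that are independent of each other and of the observations. For $j\ge n$, set
\[
S_j=\frac{G_j(h)-G_n(h)}{s_n},\qquad t_j=\frac{s_j}{s_n},\qquad
u_j=E_n\,\varphi(S_j+t_jW).
\]
Then $u_n=E\varphi(W_G)$. By Lemma~\ref{lem:mart}, applied to the process restarted
at time $n$, $u_j$ tends to the other expectation in \eqref{eq:main}. It suffices
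to bound $\sum_{j>n}|u_j-u_{j-1}|$.

For $j>n$ let $a_j=\alpha_j/s_n$ and $D_j=D_{G_{j-1}}(Y_j)$, so that
$S_j=S_{j-1}+a_jD_j$. Since $t_{j-1}^2=t_j^2+a_j^2$, the vector $t_{j-1}W$ has the
law of $t_jW+a_jW'$. With $V_j=S_{j-1}+t_jW$, we get
\[
u_j-u_{j-1}=E_n\bigl[\varphi(V_j+a_jD_j)-\varphi(V_j+a_jW')\bigr].
\]
Expand both terms to second order at $V_j$, and condition on $\mathcal G_{j-1}$ and
$W$. This fixes $V_j$, while $Y_j$ has density $f^{(Y)}_{G_{j-1}}$ and $W'$ keeps
its law. The constant terms cancel, and the linear terms have mean zero. The
quadratic terms contribute
\[
\tfrac12a_j^2\bigl[Q_{G_{j-1}}(\varphi''(V_j))-Q_G(\varphi''(V_j))\bigr].
\]
By \eqref{eq:mom} and Appendix~\ref{app:prelim}, both $\|D_j\|^3$ and $\|W'\|^3$
have mean at most $2$, so the remainders contribute at most $\frac16(2+2)a_j^3$.
Lemma~\ref{lem:lip} now gives
\begin{equation}\label{eq:step}
|u_j-u_{j-1}|\le\tfrac12a_j^2\,E_n\Delta(G_{j-1},G)+\tfrac23a_j^3 .
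\end{equation}
Apply \eqref{eq:move} to $\widetilde k_y$ and $h\widetilde k_y$, both bounded by
$K(y)$, and integrate in $y$. Together with the triangle inequality, this yields
\[
E_n\Delta(G_{j-1},G)\le\Delta(G_n,G)+5\kappa s_n .
\]
Since $\sum_{j>n}a_j^2=1$ and $\sum_{j>n}a_j^3\le\rho_n$, summing \eqref{eq:step}
proves \eqref{eq:main}.

(ii) For each $y$, the integrand of $\Delta(G_n,G_\infty)$ tends to $0$ a.s., by
Lemma~\ref{lem:mart}. By Fubini's theorem, a.s.\ it does so for almost every $y$.
It is bounded by $9K(y)$, so $\Delta(G_n,G_\infty)\to0$ a.s.

Fix $\omega$ in this event. Inequality \eqref{eq:main} is a deterministic statement
about all pairs $(y_{1:n},G)$. We may therefore apply it with
$y_{1:n}=Y_{1:n}(\omega)$ and the fixed measure $G=G_\infty(\omega)$, and its
right-hand side then tends to $0$. By Lemma~\ref{lem:smooth}, the conditional law
at $\omega$ of $(G_\infty(h)-G_n(h))/s_n$ converges weakly to the law of
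$W_{G_\infty(\omega)}$. As $b_ns_n^2\to1$, we may replace $1/s_n$ by $b_n^{1/2}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:uniform}}\label{app:uniform}

\begin{proof}
The envelope $w$ is strictly positive and $L$-Lipschitz. Let $H$ be the space of
locally absolutely continuous $u:\R\to\R$ with
\[
\|u\|^2=\int\Bigl(\frac{u^2}{w}+w\,(u')^2\Bigr)\dd x<\infty .
\]
Since $w$ and $1/w$ are locally bounded, the isometry
$u\mapsto(w^{-1/2}u,w^{1/2}u')$ has closed range in $L^2(\R)\times L^2(\R)$. So $H$
is a separable Hilbert space. The Cauchy--Schwarz inequality and $2ab\le a^2+b^2$
give
\[
\int|u|\le\kappa^{1/2}\|u\|,\qquad \int|(u^2)'|=2\int|uu'|\le\|u\|^2 .
\]
By the second bound $u^2$ has limits at $\pm\infty$, and by the first these limits
are $0$. Hence $\sup_x|u(x)|\le\|u\|$, and $H$ embeds continuously in $C_0(\R)$,
$C(\R)$ and $L^1(\R)$.

Take $h(\theta)=k(\cdot\mid\theta)$. Since $k^2/w\le k$, we have
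$\|h(\theta)\|^2\le1+\kappa L^2$. The map $h$ is measurable, because $H$ is
separable and each $\theta\mapsto\langle h(\theta),u\rangle$ is measurable by
Fubini's theorem. Point evaluations are continuous linear functionals on $H$, so
\[
G(h)=f_G^{(X)},\qquad D_G(y)=f_G^{(X)}(\cdot\mid y)-f_G^{(X)} .
\]
For the same reason, $(W_G(x))_{x\in\R}$ is a centered Gaussian process. When
$G=G_\infty(\omega)$ its covariance function is $R$, by \eqref{eq:match} with
$B(u,v)=u(x_1)v(x_2)$. Theorem~\ref{th:main}(ii) gives the asserted convergence in
$H$, and the continuous embeddings carry it to the three spaces.
\end{proof}

\end{document}
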